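\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[OPTIMAL PARALLEL METHODS AND THE UMD PROPERTY]
{ROUND-OPTIMAL PARALLEL METHODS FOR COMMON SOLUTION PROBLEMS AND THE UMD PROPERTY OF BANACH SPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{65Y05, 47J25, 46B09, 60G46, 68Q11}
\keywords{Parallel computation, common solution, equilibrium problem, UMD space, Burkholder function, communication rounds.}

\begin{abstract}
We study how many rounds of communication are needed to approach a fixed number of intersecting bounded closed convex sets, such as solution sets of equilibrium problems, variational inequalities and fixed point problems. Each set is held by one processor, and local computation is not counted. In a reflexive Banach space $X$, a randomized parallel method comes within expected distance $O(\beta/n)$ of all the sets in $n$ rounds, where $\beta$ is the $L_q$ norm of the alternating martingale transform of length $2n+1$ and $1<q<\infty$. In $\ell_q(X)$ this order is optimal among all protocols which, on subspaces of dimension $d$, send messages of $e^{o(d)}$ bits. Consequently, the optimal order is $1/n$ in every infinite-dimensional UMD space, and it is attainable in $\ell_2(X)$ if and only if $X$ is a UMD space. In $L_p$, $1<p<\infty$, an explicit deterministic algorithm attains the order $1/n$.
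\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a real Banach space and let $C_1,\ldots,C_N$ be closed convex subsets of $X$ with a common point. The common solution problem asks for an element of
\begin{equation}\label{eq:problem}
F=\bigcap_{i=1}^N C_i.
\end{equation}
Typically, $C_i$ is the solution set of a monotone equilibrium problem or variational inequality or, when $X$ is strictly convex, the fixed point set of a nonexpansive mapping.

For a system of problems of these three types in Hilbert space, Hieu \cite{H2015} gave a parallel hybrid method, building on the work of Anh and Chung \cite{AC2014}. For nonexpansive mappings $S_1,\ldots,S_N$ on the whole space, its simplest form is
\begin{equation*}
\begin{cases}
&y_n^i=S_ix_n,\quad i=1,\ldots,N,\\
&\bar y_n=\text{the point }y_n^i\text{ farthest from }x_n,\\
&H_n=\{v:\|v-\bar y_n\|\le\|v-x_n\|\},\\
&Q_n=\{v:\langle x_0-x_n,x_n-v\rangle\ge0\},\\
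&x_{n+1}=P_{H_n\cap Q_n}x_0.
\end{cases}
\end{equation*}
In each round, every processor works on its own problem and reports one point. The sequence converges strongly to $P_Fx_0$. Anh and Hieu \cite{AH2015} studied methods of this kind in uniformly convex and uniformly smooth Banach spaces. These theorems do not say how many rounds are needed, or how that number depends on the space.

In Hilbert space, if the processors can project onto their sets, one can use the parallel form of the Peaceman--Rachford method \cite{LM1979}: $s_0^i=0$ and
\begin{equation}\label{eq:PR}
u_t^i=P_{C_i}s_{t-1}^i,\qquad x_t=\frac1N\sum_{i=1}^N(2u_t^i-s_{t-1}^i),\qquad s_t^i=s_{t-1}^i+2(x_t-u_t^i).
\end{equation}
The average of $x_1,\ldots,x_n$ lies within $O(1/n)$ of every $C_i$; see \cite{DY2016}. The proof uses the nonexpansiveness of reflections, which fails in other spaces. In $L_p$, the best dimension-free estimate known to us is $O(n^{-1+|1/2-1/p|})$. It follows by applying the accelerated method of \cite{NN1985} to powers of the distance functions, and that method is essentially optimal among first-order methods \cite{GN2015}.

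Lower bounds are known for parallel methods that query an oracle \cite{BJLLS2019,DG2018}. For processors that hold convex functions on a Euclidean space, Arjevani and Shamir \cite{AS2015} proved lower bounds on the number of rounds under a structural assumption on the points that a processor may compute.

We consider problem \eqref{eq:problem} without such an assumption. Processor $i$ knows $C_i$ and may perform any computation with it, so we count rounds and not evaluations of mappings. The sets lie in the unit ball, and the error of a point is its largest distance to them. To prevent a processor from encoding its whole set in one message, we work on finite-dimensional subspaces and bound the number of bits. A message is long enough to carry a rounded vector, and its length may be subexponential in the dimension. Let $e_n(Y)$ be the best expected error that can be guaranteed after $n$ rounds on all finite-dimensional subspaces of $Y$; the precise definition is in Section 2. Our main theorem states that, for every Banach space $X\ne\{0\}$, $1<q<\infty$ and $N\ge2$,
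\begin{equation}\label{eq:main}
10^{-5}\,\frac{\beta_{q,2n+1}(X)}{n}\le e_n(\ell_q(X))\le 3N^{1/q}\,\frac{\beta_{q,2n+1}(X)}{n}.
\end{equation}
Here $\beta_{q,m}(X)$ is the $L_q$ norm of the transform that changes the sign of every second difference of an $X$-valued martingale of length $m$. These numbers are bounded exactly when $X$ has the UMD (unconditional martingale differences) property.

Thus the Hilbert space order $1/n$ is attainable in $\ell_2(X)$ if and only if $X$ is a UMD space. It is attainable in every $L_p$ with $1<p<\infty$, although the moduli of convexity and smoothness suggest otherwise. It is not attainable in some uniformly convex and uniformly smooth spaces. The upper bound in \eqref{eq:main} also holds in $X$ itself. We do not know whether the lower bound does for every $X$, and we do not determine the best dependence on $N$.

Like the hybrid method, our algorithm records the past in affine inequalities for the unknown solution. They are obtained from the biconvex functions of Burkholder \cite{B1981,B1984}. The relation between such functions and alternating exchanges of information goes back to Aumann and Hart \cite{AuH1986}. Foster, Rakhlin and Sridharan \cite{FRS2017} used Burkholder functions to design algorithms and linked the UMD property to adaptive online learning. Sherman \cite{S2017} overcame a related geometric obstacle for bilinear problems in $\ell_\infty$. Our lower bound embeds pointer jumping \cite{MNSW1998,NW1993} in an almost extremal martingale. Round elimination was applied to low-dimensional linear programs in \cite{AKZ2019}.

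Section 2 contains the definitions and auxiliary results. In Section 3 we prove \eqref{eq:main} and then give an explicit deterministic algorithm for systems of equilibrium problems in $L_p$.

\section{Preliminaries}
All spaces are real and nonzero, and $B_X$ is the closed unit ball of $X$. For $1<q<\infty$ we put $q'=q/(q-1)$ and $q^*=\max\{q,q'\}$.

By a \textit{difference sequence} we mean $X$-valued random variables $d_1,\ldots,d_m$ on a finite probability space with a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_m$, where $\mathcal F_0$ is trivial, $d_k$ is $\mathcal F_k$-measurable and $\E[d_k\,|\,\mathcal F_{k-1}]=0$. Let $\beta_{q,m}(X)$ be the least $\beta$ such that
\begin{equation*}
\Big\|\sum_{k=1}^m(-1)^kd_k\Big\|_{L_q(X)}\le\beta\Big\|\sum_{k=1}^md_k\Big\|_{L_q(X)}
\end{equation*}
for all difference sequences. This number is nondecreasing in $m$ and lies in $[1,2m]$. By Fubini's theorem,
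\begin{equation}\label{eq:fubini}
\beta_{q,m}(\ell_q(X))=\beta_{q,m}(X),\qquad \beta_{q,m}(L_q[0,1])=\beta_{q,m}(\R).
\end{equation}
The space $X$ is a \textit{UMD space} if $\beta_q(X):=\sup_m\beta_{q,m}(X)<\infty$. This agrees with the usual definition, because any sequence of signs becomes alternating after zero differences are inserted.

\begin{lemma}\label{lem:UMD}\cite[Chapter 4]{HNVW2016}
The UMD property does not depend on $q\in(1,\infty)$, and it implies reflexivity. There is an absolute constant $c$ with $\beta_q(X)\le cq\beta_2(X)$ for $q\ge2$. Moreover, $\beta_q(\R)=q^*-1$ \cite{B1984}.
\end{lemma}

Fix $q$ and $m$, and write $\beta=\beta_{q,m}(X)$. Following Burkholder's construction, we put $U_m(x,y)=(2\beta)^q\|x\|^q-\|y\|^q$ and, for $0\le k<m$,
\begin{equation*}
U_k(x,y)=\inf\E\,U_m\Big(x+\sum_{j>k}d_j,\ y+\sum_{j>k}(-1)^jd_j\Big).
\end{equation*}
The infimum is over all difference sequences with $d_1=\cdots=d_k=0$.

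\begin{lemma}\label{lem:U}
For $0\le k<m$ and $x,y\in X$, the following hold:
\begin{enumerate}
\item[$(i)$] $-2^q(\beta\|x\|+\|y\|)^q\le U_k(x,y)\le U_{k+1}(x,y)\le(2\beta)^q\|x\|^q$;
\item[$(ii)$] the function $h\mapsto U_k(x+h,y+(-1)^{k+1}h)$ is convex and continuous;
\item[$(iii)$] $U_0(h,-h)\ge U_0(0,0)=0$ for all $h\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The last two inequalities in $(i)$ follow from the definition. For the first, put $S=\|x+\sum d_j\|_{L_q(X)}$. Then
$$\Big\|y+\sum(-1)^jd_j\Big\|_{L_q(X)}^q\le(\beta S+\beta\|x\|+\|y\|)^q\le(2\beta S)^q+2^q(\beta\|x\|+\|y\|)^q.$$

For $(ii)$, let $h=\lambda_1h_1+\lambda_2h_2$ be a convex combination and let $(d_j^1)$, $(d_j^2)$ be admissible sequences. At time $k+1$ choose $i\in\{1,2\}$ with probability $\lambda_i$, and use the differences $h_i-h+d_{k+1}^i,d_{k+2}^i,\ldots,d_m^i$. This sequence is admissible. Its value at $h$ is the corresponding convex combination of the values of $(d_j^i)$ at $h_i$. Taking infima gives convexity. Continuity follows because the function is bounded on bounded sets.

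Finally, $U_0(0,0)=0$ by $(i)$, and $h\mapsto U_0(h,-h)$ is even and convex.
\end{proof}

Fix a subgradient $\xi_k(x,y)\in X^*$ at $h=0$ of the function in $(ii)$, with $\xi_0(0,0)=0$. Define the affine functions
$$L_k[x,y](z)=U_k(x,y)+\langle\xi_k(x,y),z-x\rangle,\qquad 0\le k<m.$$
Then $L_0[0,0]=0$, and Lemma \ref{lem:U} gives
\begin{equation}\label{eq:key}
L_k[x,y](z)\le U_{k+1}\big(z,\,y+(-1)^{k+1}(z-x)\big),\qquad L_k[x,y](x)=U_k(x,y).
\end{equation}
Using $(i)$ in the subgradient inequality with $\|h\|\le1$, and $\beta\le2m$, we also get
\begin{equation}\label{eq:K}
\|\xi_k(x,y)\|\le K:=2(8m)^q\quad\text{if }\|x\|\le1,\ \|y\|\le2m.
\end{equation}

\begin{lemma}\label{lem:minimax}
Let $C$ be a nonempty weakly compact convex set, let $\{h_a\}$ be a family of continuous affine functions, and let $\eta>0$. Suppose that for each $z\in C$ there is an $a$ with $h_a(z)>-\eta$. Then there is a random index $a$, taking finitely many values, such that $\E h_a(z)\ge-\eta$ for all $z\in C$.
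\end{lemma}
\begin{proof}
Finitely many of the weakly open sets $\{h_a>-\eta\}$ cover $C$. The corresponding functions map $C$ onto a compact convex subset of some $\R^k$. Apply the minimax theorem to this set and the simplex of $\R^k$.
\end{proof}

For a bifunction $f:C\times C\to\R$, let $EP(f)$ be the set of all $x\in C$ with $f(x,z)\ge0$ for every $z\in C$. We use the standard conditions, for $x,y,z\in C$:
\begin{enumerate}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)+f(y,x)\le0$;
\item[(A3)] $\limsup_{t\to0^+}f(x+t(z-x),y)\le f(x,y)$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}

\begin{lemma}\label{lem:EP}\cite{BO1994}
Let $C$ be a nonempty bounded closed convex subset of a reflexive Banach space, and let $f$ satisfy {\rm(A1)--(A4)}. Then $EP(f)\ne\emptyset$. A point $x\in C$ belongs to $EP(f)$ if and only if $\sup_{z\in C}f(z,x)\le0$.
\end{lemma}

In $L_p$ we shall use Burkholder's explicit function. Let $1<p<\infty$, $\kappa=p^*-1$ and $\alpha=p(1-1/p^*)^{p-1}$. On $\R^2$ put
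$$V(x,y)=\kappa^p|x|^p-|y|^p,\qquad W(x,y)=\alpha(\kappa|x|-|y|)(|x|+|y|)^{p-1}.$$
It is known that $W\le V$ \cite{B1988}. Let $\zeta=V$ where $(p-2)(\kappa|x|-|y|)\ge0$, and $\zeta=W$ elsewhere. Then $\zeta\le V$, and $\zeta$ is positively homogeneous of degree $p$.

\begin{lemma}\label{lem:zeta}
The function $\zeta$ is continuously differentiable. Put $G_\pm=\zeta_x\pm\zeta_y$. For all $x,y\in\R$ and both choices of sign,
\begin{enumerate}
\item[$(i)$] $h\mapsto\zeta(x+h,y\pm h)$ is convex;
\item[$(ii)$] $h\mapsto G_\pm(x+h,y\mp h)$ is strictly increasing and maps $\R$ onto $\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p=2$ we have $\zeta=x^2-y^2$, so let $p\ne2$. At $(1,\kappa)$ both $V$ and $W$ vanish and have gradient $p\kappa^{p-1}(\kappa,-1)$. The region where $\zeta=W$ meets one coordinate axis, namely $x=0$ if $p>2$ and $y=0$ if $p<2$. On that axis the one-sided normal derivatives of $W$ vanish. By symmetry and homogeneity, $\zeta\in C^1(\R^2)$.

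We claim that, away from the axes and the lines $|y|=\kappa|x|$,
\begin{equation}\label{eq:second}
\zeta_{xx}\pm2\zeta_{xy}+\zeta_{yy}\ge0,\qquad\zeta_{xx}-\zeta_{yy}>0.
\end{equation}
We may assume $x,y>0$. Where $\zeta=V$, the claim follows from $y^{p-2}\le(\kappa x)^{p-2}\le\kappa^px^{p-2}$. In the variables $s=x+y$ and $r=x-y$,
$$W=\tfrac\alpha2\big((\kappa-1)s^p+(\kappa+1)rs^{p-1}\big).$$
Hence $W_{rr}=0$ and $W_{rs}>0$, while $W_{ss}$ is a positive multiple of $s^{p-3}(s+r)$ if $p>2$ and of $s^{p-3}(s-r)$ if $p<2$. This proves \eqref{eq:second}.

A line of slope $\pm1$ meets the exceptional lines in finitely many points. So \eqref{eq:second} gives $(i)$ and the strict monotonicity in $(ii)$. In particular $G_\pm(1,\mp1)>0>G_\pm(-1,\pm1)$, and surjectivity follows from continuity and homogeneity.
\end{proof}

Next, we define the class of all parallel methods. Fix $N\ge2$, $q\in(1,\infty)$ and an integer-valued function $b$ such that
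\begin{equation}\label{eq:budget}
b(d,n)\ge(q+2)\,d\log_2(24n),\qquad\lim_{d\to\infty}\frac{\log b(d,n)}{d}=0\quad\text{for each }n.
\end{equation}
Let $E$ be a normed space of finite dimension $d$. An \textit{instance} consists of closed convex sets $C_1,\ldots,C_N\subset B_E$ with a common point. In each round of an \textit{$n$-round protocol}, the $N$ processors simultaneously broadcast strings of $b(d,n)$ bits. The string of processor $i$ is an arbitrary function of $C_i$, the earlier strings and shared random coins. The output $x\in E$ is a function of all the strings and the coins. For a Banach space $Y$ we put
\begin{equation*}
e_n(Y)=\sup_{\substack{E\subset Y\\ \dim E<\infty}}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \E\max_{1\le i\le N}\dist(x,C_i).
\end{equation*}
Our bounds hold for every $b$ satisfying \eqref{eq:budget}.

The last lemma is a form of the standard bound for pointer jumping \cite{MNSW1998,NW1993}. Consider the tree of words of length at most $T$ over $\{1,\ldots,M\}$. Give each word $v$ of length less than $T$ an independent uniform label $\pi(v)\in\{1,\ldots,M\}$. Processor 1 owns the labels of the words of even length, and processor 2 owns the others. The \textit{true leaf} $a^*$ is defined by $a_k^*=\pi(a_1^*\ldots a_{k-1}^*)$, $k=1,\ldots,T$.

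\begin{lemma}\label{lem:pointer}
Let $T>n\ge1$ and $M\ge2(10n)^4(b+1)$. After $n$ rounds of a deterministic protocol with $b$-bit messages, a function of the messages equals $a^*$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Put $\gamma=1/(10n)$ and $B=(b+1)/\gamma$. Let $\Pi_t$ consist of the messages of the first $t$ rounds and the word $v_t=a_1^*\ldots a_t^*$. A value of $\Pi_t$ imposes separate conditions on the two inputs, so they remain independent given $\Pi_t$.

The \textit{deficiency} of a processor is the relative entropy, in bits, of the conditional law of its labels in the subtree rooted at $v_t$ with respect to the uniform law. Call $\Pi_t$ \textit{good} if the owner of $\pi(v_t)$ has deficiency at most $\gamma^2$ and the other processor has deficiency at most $B$. Then $\Pi_0$ is good. Given a good $\Pi_t$, Pinsker's inequality shows that $\pi(v_t)$ is within $\gamma$ of uniform in total variation.

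Fix a good $\Pi_t$ with $t<n$. Conditioning on a message increases relative entropy by at most $b$ on average. By the chain rule, the owner of $\pi(v_t)$ therefore has expected deficiency at most $\gamma^2+b$ at time $t+1$. This deficiency exceeds $B$ with probability at most $\gamma$.

The other processor will own $\pi(v_{t+1})$. Given its new message, let $\Delta_j$ be the relative entropy of its labels in the subtree of the $j$th child of $v_t$. Subadditivity of entropy gives $\E\sum_j\Delta_j\le B+b$. Its new deficiency is $\Delta_{\pi(v_t)}$, and $\pi(v_t)$ is independent of $(\Delta_j)$. So this deficiency exceeds $\gamma^2$ with probability at most $\gamma+(B+b)/(M\gamma^2)\le2\gamma$.

Thus $\Pi_n$ is good with probability at least $1-3n\gamma$. In that case $a_{n+1}^*$ can be guessed with probability at most $\gamma+1/M\le2\gamma$. Finally, $(3n+2)\gamma\le1/2$.
\end{proof}

\section{Main results}
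We first give a method for a general reflexive space $X$ and prove that it is optimal in the sense of \eqref{eq:main}. Assume that $C_i\subset B_X$ and $F\ne\emptyset$. If a ball of radius $R$ is known to meet $F$, this is arranged by intersecting with the ball, translating and scaling, and the errors below are multiplied by $R$.

Fix the number $n$ of rounds. Use the functions $L_k$ of Section 2 with $m=2n+1$, and put $\delta=1/(4mK)$, where $K$ is given by \eqref{eq:K}. Let $\mathcal N\subset B_X$ be a set such that each point of $B_X$ is within $\delta$ of a point of $\mathcal N$. One may take $\mathcal N=B_X$; a finite set is needed only for counting bits. The expectations in the algorithm refer to the current random choice.

\begin{algorithm}\label{alg:general}
Put $x_0=0$ and $y_0^i=0$ for $i=1,\ldots,N$. For $t=1,\ldots,n$, perform the following steps.\\
\textbf{Step 1.} In parallel, each processor $i$ draws and broadcasts a point $u_t^i\in\mathcal N$ with $\dist(u_t^i,C_i)\le\delta$. Its law is finitely supported and, with $w_t^i=y_{t-1}^i-(u_t^i-x_{t-1})$, satisfies
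\begin{equation}\label{eq:local}
\E\,L_{2t-1}[u_t^i,w_t^i](z)\ge L_{2t-2}[x_{t-1},y_{t-1}^i](z)-\frac1m,\quad\forall z\in C_i.
\end{equation}
\textbf{Step 2.} Using the shared coins, draw $x_t\in B_X$. Its law is finitely supported and, with $y_t^i=w_t^i+(x_t-u_t^i)$, satisfies
\begin{equation}\label{eq:central}
\E\sum_{i=1}^NL_{2t}[x_t,y_t^i](z)\ge\sum_{i=1}^NL_{2t-1}[u_t^i,w_t^i](z)-\frac1m,\quad\forall z\in B_X.
\end{equation}
The output is $\bar x_n=(x_1+\cdots+x_n)/n$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $X$ be a reflexive Banach space, let $1<q<\infty$, and let $C_1,\ldots,C_N\subset B_X$ be closed convex sets with a common point. Then Algorithm \ref{alg:general} is well defined and
$$\E\max_{1\le i\le N}\dist(\bar x_n,C_i)\le3N^{1/q}\,\frac{\beta_{q,2n+1}(X)}{n}.$$
\end{theorem}
\begin{proof}
Write $\beta=\beta_{q,m}(X)$. The proof has two steps.

\noindent\textbf{Step 1.} The required laws exist. Each half of a round changes the second argument of $L_k$ by at most $2$ in norm. Hence \eqref{eq:K} applies to all the affine functions that occur. For $u\in\mathcal N$ with $\dist(u,C_i)\le\delta$, put
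$$h_u=L_{2t-1}[u,\,y_{t-1}^i-(u-x_{t-1})]-L_{2t-2}[x_{t-1},y_{t-1}^i].$$
By \eqref{eq:key}, $h_u(u)\ge0$. Given $z\in C_i$, choose $u\in\mathcal N$ with $\|u-z\|\le\delta$. Then $h_u(z)\ge-2K\delta>-1/m$. Since $C_i$ is weakly compact, Lemma \ref{lem:minimax} gives \eqref{eq:local}.

Similarly, for $x\in B_X$ the affine function
$$\sum_{i=1}^N\big(L_{2t}[x,\,w_t^i+(x-u_t^i)]-L_{2t-1}[u_t^i,w_t^i]\big)$$
is nonnegative at $x$. Lemma \ref{lem:minimax}, applied on $B_X$, gives \eqref{eq:central}. This law depends only on data known to all the processors.

\noindent\textbf{Step 2.} We estimate the error. Fix $z\in F$ and put $\bar u_n^i=(u_1^i+\cdots+u_n^i)/n$. Summing \eqref{eq:local} and \eqref{eq:central} and using $L_0[0,0]=0$, we obtain
\begin{equation}\label{eq:sum}
\E\sum_{i=1}^NL_{2n}[x_n,y_n^i](z)\ge-\frac{n(N+1)}{m}\ge-N.
\end{equation}
The recursions give $x_t+y_t^i=x_{t-1}+y_{t-1}^i+2(x_t-u_t^i)$, so that
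\begin{equation}\label{eq:telescope}
x_n+y_n^i=2n(\bar x_n-\bar u_n^i).
\end{equation}
By \eqref{eq:key} with $k=2n$,
$$L_{2n}[x_n,y_n^i](z)\le U_m(z,x_n+y_n^i-z)\le(2\beta)^q-\|2n(\bar x_n-\bar u_n^i)-z\|^q.$$
Together with \eqref{eq:sum}, this yields
$$\E\sum_{i=1}^N\|2n(\bar x_n-\bar u_n^i)-z\|^q\le N\big((2\beta)^q+1\big).$$
Therefore
$$\E\max_i\|\bar x_n-\bar u_n^i\|\le\frac{N^{1/q}(2\beta+1)+1}{2n}\le\frac{2N^{1/q}\beta}{n}.$$
By convexity, $\dist(\bar u_n^i,C_i)\le\delta\le1/n$, and the assertion follows.
\end{proof}

In a UMD space we may take $q=\max\{2,\log N\}$. By Lemma \ref{lem:UMD}, the error is then at most an absolute constant times $\beta_2(X)\log(2N)/n$.

The next theorem shows that the martingale constant is forced by the problem, whatever the processors compute and send.

\begin{theorem}\label{thm:main}
Let $X$ be a Banach space, let $1<q<\infty$ and $N\ge2$, and let $b$ satisfy \eqref{eq:budget}. Then for every $n\ge1$,
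$$10^{-5}\,\frac{\beta_{q,2n+1}(X)}{n}\le e_n(\ell_q(X))\le3N^{1/q}\,\frac{\beta_{q,2n+1}(X)}{n}.$$
\end{theorem}
\begin{proof}
Put $m=2n+1$ and $\beta=\beta_{q,m}(X)$. Step 1 proves the upper bound, and Steps 2--5 prove the lower bound.

\noindent\textbf{Step 1.} Let $E\subset\ell_q(X)$ have dimension $d$. By \eqref{eq:fubini}, $\beta_{q,m}(E)\le\beta$. The usual volume estimate provides a set $\mathcal N\subset B_E$ for Algorithm \ref{alg:general} with
$$|\mathcal N|\le(3/\delta)^d=\big(3(8m)^{q+1}\big)^d\le(24n)^{(q+2)d}\le2^{b(d,n)}.$$
The algorithm is then an $n$-round protocol, and Theorem \ref{thm:upper} applies.

\noindent\textbf{Step 2.} We produce a sequence of correlations that alternates exactly. Choose a difference sequence with
$$\Big\|\sum_{k=1}^md_k\Big\|_{L_q(X)}=1,\qquad\Gamma:=\Big\|\sum_{k=1}^m(-1)^kd_k\Big\|_{L_q(X)}\ge\frac\beta2.$$
Its values lie in a finite-dimensional subspace $X_0$. By duality, there is an $X_0^*$-valued random variable $g$ with $\|g\|_{L_{q'}(X_0^*)}=1$ and $\E\langle g,\sum(-1)^kd_k\rangle=\Gamma$.

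Extend the filtration by $\mathcal F_k=\mathcal F_0$ for $k<0$ and $\mathcal F_k=\mathcal F_m$ for $k>m$. For all integers $k$ put
$$\phi_k=\E[d_1+\cdots+d_m\,|\,\mathcal F_k],\qquad g_k=\E[g\,|\,\mathcal F_k],\qquad c_k=\E\langle g_k,\phi_k\rangle=\E\langle g,\phi_k\rangle.$$
Then $c_k=0$ for $k\le0$ and $c_k=c_m$ for $k\ge m$. For every $l\ge m$,
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{k=1}^l(-1)^k(c_k-c_{k-1})=2\sum_{k=1}^l(-1)^kc_k-(-1)^lc_m.
\end{equation}
Let $T$ be the even number in $\{n+1,n+2\}$, and put
$$J=m+T+1\le7n,\qquad\tau=\frac{\Gamma}{2J},\qquad\sigma=\frac{(-1)^mc_m}{2J}.$$
Thus $\beta/(28n)\le\tau\le1$. For $0\le s\le T$, formula \eqref{eq:Gamma} with $l=s+m$ gives
\begin{equation}\label{eq:alternate}
\frac1J\sum_{j=-m}^T(-1)^jc_{s-j}=\frac{(-1)^s}{J}\sum_{k=1}^{s+m}(-1)^kc_k=\sigma+(-1)^s\tau.
\end{equation}

\noindent\textbf{Step 3.} We embed a wide tree in $\ell_q(X)$. For a large integer $D$, let $E=X_0^{2D}$ with the norm
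$$\|y\|=\Big(\frac1D\sum_{r=1}^{2D}\|y_r\|^q\Big)^{1/q}.$$
This space is isometric to a subspace of $\ell_q(X)$. Put $M=2(10n)^4(b(\dim E,n)+1)$ and consider the tree of Lemma \ref{lem:pointer}. For leaves $a,a'$, let $s(a,a')$ be the length of their longest common prefix.

Consider the following random experiment. Choose $j$ uniformly in $\{-m,\ldots,T\}$. Assign to the root an atom of $\mathcal F_{-j}$, drawn according to its probability. Inductively, assign to each word of length $s$ an atom of $\mathcal F_{s-j}$, drawn independently from the conditional law given the atom of its parent. For a leaf $a$, let $\Phi(a)$ and $\Psi(a)$ be the values of $\phi_{T-j}$ and $(-1)^jg_{T-j}$ on its atom. Also give each leaf an independent uniform sign $\varepsilon(a)$.

By Jensen's inequality, $\E\|\Phi(a)\|^q\le1$ and $\E\|\Psi(a)\|^{q'}\le1$. Let $s=s(a,a')$, and condition on $j$ and on the atom of the common prefix. Then $\Psi(a)$ and $\Phi(a')$ are independent, and their means are the values of $(-1)^jg_{s-j}$ and $\phi_{s-j}$ on that atom. By \eqref{eq:alternate},
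$$\E\langle\Psi(a),\Phi(a')\rangle=\sigma+(-1)^{s(a,a')}\tau.$$

Repeat the experiment $D$ times independently, obtaining $\Phi_r,\Psi_r,\varepsilon_r$ for $r=1,\ldots,D$. We require, for all leaves $a,a'$, that
\begin{gather}
\frac1D\sum_{r=1}^D\|\Phi_r(a)\|^q\le2,\qquad\frac1D\sum_{r=1}^D\|\Psi_r(a)\|^{q'}\le2,\notag\\
\Big|\frac1D\sum_{r=1}^D\langle\Psi_r(a),\Phi_r(a')\rangle-\sigma-(-1)^{s(a,a')}\tau\Big|\le\frac{\tau}{100},\label{eq:kernel}
\end{gather}
and that $\varepsilon_r(a)\ne\varepsilon_r(a')$ for at least $D/4$ indices $r$ when $a\ne a'$. All summands are bounded independently of $D$ and $M$. By Hoeffding's inequality, the probability that some requirement fails is at most $5M^{2T}e^{-\mu D}$, where $\mu>0$ does not depend on $D$ or $M$. Since $\log M=o(D)$ by \eqref{eq:budget}, we can fix $D$ and an outcome for which all the requirements hold.

Let $e\in X_0$ be a unit vector. Define $v(a)\in E$ and $\psi_a\in E^*$ by
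\begin{gather*}
v(a)=\tfrac13\big(\Phi_1(a),\ldots,\Phi_D(a),\varepsilon_1(a)e,\ldots,\varepsilon_D(a)e\big),\\
\psi_a(y)=\frac3D\sum_{r=1}^D\langle\Psi_r(a),y_r\rangle.
\end{gather*}
Then $\|v(a)\|\le1$, $\|\psi_a\|\le6$, and $\|v(a)-v(a')\|\ge1/6$ for $a\ne a'$. The average in \eqref{eq:kernel} equals $\psi_a(v(a'))$.

\noindent\textbf{Step 4.} We define instances in which an approximate solution reveals the true leaf. Given labels $\pi$, put
\begin{align*}
C_1&=\operatorname{conv}\{v(a):a_k=\pi(a_1\ldots a_{k-1})\text{ for all odd }k\},\\
C_2&=\operatorname{conv}\{v(a):a_k=\pi(a_1\ldots a_{k-1})\text{ for all even }k\},
\end{align*}
and $C_i=B_E$ for $i>2$. Each of $C_1,C_2$ is determined by the labels of its processor, and $v(a^*)$ is a common point.

A leaf $a\ne a^*$ used for $C_1$ first differs from $a^*$ at an even position, so $s(a^*,a)$ is odd. For every leaf used for $C_2$, including $a^*$, the number $s(a^*,a)$ is even.

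Put $\eta=\tau/600$. Suppose that $\|x-z_i\|\le\eta$ with $z_i\in C_i$ for $i=1,2$. Write $z_1$ as a convex combination of the generators of $C_1$, and let $\theta$ be the total weight of those other than $v(a^*)$. By \eqref{eq:kernel},
$$\psi_{a^*}(z_1)\le\sigma+\tau-2\theta\tau+\frac{\tau}{100},\qquad\psi_{a^*}(z_2)\ge\sigma+\tau-\frac{\tau}{100}.$$
On the other hand, $\psi_{a^*}(z_2-z_1)\le12\eta=\tau/50$. Hence $2\theta\le1/25$ and
$$\|x-v(a^*)\|\le\eta+2\theta<\frac1{12}.$$
So $v(a^*)$ is the unique point $v(a)$ nearest to $x$.

\noindent\textbf{Step 5.} Suppose that some protocol on $E$ has expected error less than $\eta/2$ on every instance. Draw $\pi$ uniformly, and fix the coins so that the error averaged over $\pi$ is less than $\eta/2$. The processors $i>2$ can be ignored, since their messages are now determined by the earlier messages. By Markov's inequality and Step 4, the output determines $a^*$ with probability greater than $1/2$. This contradicts Lemma \ref{lem:pointer}. Therefore
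$$e_n(\ell_q(X))\ge\frac\eta2=\frac{\tau}{1200}\ge\frac{\beta}{33600\,n},$$
which completes the proof.
\end{proof}

The sets in Step 4 are solution sets of equilibrium problems on $E$, with the bifunctions $f_i(x,z)=\dist(z,C_i)-\dist(x,C_i)$. For $X=\R$ and $q=2$, they are also the fixed point sets of the nonexpansive mappings $P_{C_i}$. In that case Theorem \ref{thm:main} applies to the Hilbert space problem of \cite{H2015}.

\begin{corollary}\label{cor:UMD}
Fix $N\ge2$. Let $b$ satisfy \eqref{eq:budget}, with $q=2$ in $(i)$--$(iii)$ and with $q=p$ in $(iv)$.
\begin{enumerate}
\item[$(i)$] A Banach space $X$ is a UMD space if and only if $e_n(\ell_2(X))=O(1/n)$.
\item[$(ii)$] If $X$ is an infinite-dimensional UMD space, then $e_n(X)$ is of exact order $1/n$.
\item[$(iii)$] There is a uniformly convex and uniformly smooth Banach space $Y$ with $ne_n(Y)\to\infty$.
\item[$(iv)$] If $Y=\ell_p$ or $Y=L_p[0,1]$, where $1<p<\infty$, then
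$$10^{-5}(p^*-1)\le\liminf_{n\to\infty}ne_n(Y)\le\limsup_{n\to\infty}ne_n(Y)\le3N^{1/p}(p^*-1).$$
\end{enumerate}
\end{corollary}
\begin{proof}
Assertion $(i)$ is immediate from Theorem \ref{thm:main}. It also gives the upper bound in $(ii)$, because $X$ embeds isometrically in $\ell_2(X)$. By Dvoretzky's theorem, an infinite-dimensional space contains a $2$-isomorphic copy of every finite-dimensional Euclidean space. Hence $e_n(X)\ge e_n(\ell_2)/2\ge10^{-5}/(2n)$.

For $(iii)$, take a superreflexive space $X$ without the UMD property \cite{Bou1983}. Give it an equivalent norm that is uniformly convex and uniformly smooth. Then $Y=\ell_2(X)$ has both properties, and $\beta_{2,2n+1}(X)\to\infty$.

Finally, $(iv)$ follows from Theorem \ref{thm:main}, \eqref{eq:fubini} and $\beta_p(\R)=p^*-1$, since $L_p[0,1]$ contains $\ell_p$ isometrically.
\end{proof}

Algorithm \ref{alg:general} is randomized, and its functions $U_k$ are defined by an infimum. In $L_p$ they can be replaced by the explicit function $\zeta$. The monotonicity in Lemma \ref{lem:zeta}$(ii)$ then removes the need for random choices. A processor also no longer needs its solution set, because one regularized equilibrium problem per round suffices.

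Let $X=L_p(\Omega)$, $1<p<\infty$. Let $C_1,\ldots,C_N\subset RB_X$ be closed convex sets, and let $f_i:C_i\times C_i\to\R$ satisfy (A1)--(A4). From now on,
$$F=\bigcap_{i=1}^NEP(f_i).$$
The choice $f_i=0$ gives problem \eqref{eq:problem}. The functions $G_\pm$ act pointwise. By homogeneity, they map $L_p\times L_p$ into $L_{p'}$.

\begin{algorithm}\label{alg:Lp}
Choose $\lambda\ge0$ and numbers $r_t>0$. Put $x_0=0$ and $y_0^i=0$. For $t=1,2,\ldots$, perform the following steps.\\
\textbf{Step 1.} In parallel, find $u_t^i\in C_i$ such that, with $w_t^i=y_{t-1}^i-(u_t^i-x_{t-1})$,
\begin{equation}\label{eq:resolvent}
r_tf_i(u_t^i,z)+\big\langle G_+(u_t^i,w_t^i)-G_-(x_{t-1},y_{t-1}^i),\,z-u_t^i\big\rangle\ge0,\quad\forall z\in C_i.
\end{equation}
\textbf{Step 2.} Find $x_t$ from the pointwise scalar equation
\begin{equation}\label{eq:scalar}
\sum_{i=1}^N\big(G_-(x_t,y_t^i)-G_+(u_t^i,w_t^i)\big)+N\lambda p\,|x_t|^{p-1}\operatorname{sgn}x_t=0,
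\end{equation}
where $y_t^i=w_t^i+(x_t-u_t^i)$.
\end{algorithm}

For $p=2$, inequality \eqref{eq:resolvent} says that $u_t^i=T_{r_t/4}^{f_i}(x_{t-1}+y_{t-1}^i)$, where $T_r^f$ is the resolvent used in \cite{H2015}. If moreover $f_i=0$ and $\lambda=0$, the algorithm reduces to \eqref{eq:PR}. As before, $\bar x_n$ and $\bar u_n^i$ are the averages of the first $n$ iterates.

\begin{theorem}\label{thm:Lp}
Under the above assumptions, suppose that $F\ne\emptyset$ and put $\kappa=p^*-1$. Then Algorithm \ref{alg:Lp} is well defined, and for all $n\ge1$ and $z\in F$,
\begin{equation}\label{eq:Lp}
\frac1N\sum_{i=1}^N\|2n(\bar x_n-\bar u_n^i)-z\|^p+\lambda n\|\bar x_n\|^p\le(\kappa^p+\lambda n)\|z\|^p.
\end{equation}
If $\lambda=0$, then for every $i$,
\begin{equation}\label{eq:rates}
\|\bar x_n-\bar u_n^i\|\le\frac{N^{1/p}\kappa+1}{2n}\dist(0,F),\qquad
\sup_{z\in C_i}f_i(z,\bar u_n^i)\le\frac{c_{p,N}R^p}{n}\sum_{t=1}^n\frac1{r_t},
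\end{equation}
where $c_{p,N}$ depends only on $p$ and $N$. Both bounds are $O(1/n)$ if $\sum1/r_t<\infty$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} The iterates exist. By Lemma \ref{lem:zeta}$(ii)$, the operator
$$u\mapsto G_+\big(u,\,y_{t-1}^i-(u-x_{t-1})\big)$$
from $L_p$ to $L_{p'}$ is strictly monotone. It is continuous along segments by dominated convergence. Hence the left side of \eqref{eq:resolvent}, as a bifunction of $(u_t^i,z)$, satisfies (A1)--(A4). Lemma \ref{lem:EP} gives a solution, and strict monotonicity makes it unique.

At each point of $\Omega$, the left side of \eqref{eq:scalar} is a continuous strictly increasing function of $x_t$ with range $\R$. Its root is a continuous, positively homogeneous function of degree one of the numbers $u_t^i,w_t^i$. Therefore $x_t\in L_p$.

\noindent\textbf{Step 2.} We prove \eqref{eq:Lp}. Put
$$L^\pm[x,y](z)=\int_\Omega\zeta(x,y)+\langle G_\pm(x,y),z-x\rangle.$$
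Then $L^-[0,0]=0$ and, by Lemma \ref{lem:zeta}$(i)$,
\begin{equation}\label{eq:tangent}
L^\pm[x,y](z)\le\int_\Omega\zeta\big(z,\,y\pm(z-x)\big).
\end{equation}
Let $z\in F$. Applying \eqref{eq:tangent} at the point $u_t^i$, and then \eqref{eq:resolvent} and (A2), we get
\begin{align*}
L^+[u_t^i,w_t^i](z)-L^-[x_{t-1},y_{t-1}^i](z)
&\ge\langle G_+(u_t^i,w_t^i)-G_-(x_{t-1},y_{t-1}^i),z-u_t^i\rangle\\
&\ge r_tf_i(z,u_t^i)\ge0.
\end{align*}
Applying \eqref{eq:tangent} at the point $x_t$, and then \eqref{eq:scalar} and the convexity of $\|\cdot\|^p$, we get
\begin{align*}
\sum_{i=1}^N\big(L^-[x_t,y_t^i](z)-L^+[u_t^i,w_t^i](z)\big)
&\ge-N\lambda\langle p|x_t|^{p-1}\operatorname{sgn}x_t,z-x_t\rangle\\
&\ge N\lambda(\|x_t\|^p-\|z\|^p).
\end{align*}
Identity \eqref{eq:telescope} still holds. We sum these inequalities and use \eqref{eq:tangent} and $\zeta\le V$ to obtain
\begin{align*}
N\lambda\sum_{t=1}^n(\|x_t\|^p-\|z\|^p)&\le\sum_{i=1}^NL^-[x_n,y_n^i](z)\\
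&\le\sum_{i=1}^N\big(\kappa^p\|z\|^p-\|2n(\bar x_n-\bar u_n^i)-z\|^p\big).
\end{align*}
Since $n\|\bar x_n\|^p\le\sum_{t\le n}\|x_t\|^p$, this gives \eqref{eq:Lp}.

\noindent\textbf{Step 3.} Let $\lambda=0$. The first bound in \eqref{eq:rates} follows from \eqref{eq:Lp} and the triangle inequality. By \eqref{eq:telescope}, the vectors $s_t^i=x_t+y_t^i$ then have norm at most $(N^{1/p}\kappa+1)R$. We also have $\|u_t^i\|\le R$ and
$$x_t=u_t^i+\tfrac12(s_t^i-s_{t-1}^i),\qquad y_t^i=s_t^i-x_t,\qquad w_t^i=s_{t-1}^i-u_t^i.$$
So all the iterates are bounded by $R$ times a constant depending on $p$ and $N$. The functions $G_\pm$ are homogeneous of degree $p-1$. Hence \eqref{eq:resolvent} and (A2) give $f_i(z,u_t^i)\le c_{p,N}R^p/r_t$ for every $z\in C_i$. Averaging over $t$ and using (A4), we obtain the second bound.
\end{proof}

A positive $\lambda$ gives the strong convergence for which hybrid methods were designed. If $\lambda$ is tuned to the number of rounds, the loss in the rate can be made to grow arbitrarily slowly.

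\begin{corollary}\label{cor:strong}
Let $C_1,\ldots,C_N$ be bounded closed convex subsets of $L_p$, $1<p<\infty$, with a common point, and let $x^\dagger$ be their common point of least norm. Let $\Lambda_n>0$ satisfy $\Lambda_n\to\infty$ and $\Lambda_n/n^p\to0$. Let $\widehat x_n$ be the average $\bar x_n$ produced by $n$ rounds of Algorithm \ref{alg:Lp} with $f_i=0$ and $\lambda=\Lambda_n/n$. Then
$$\max_i\dist(\widehat x_n,C_i)=O(\Lambda_n^{1/p}/n),$$
and $\widehat x_n$ converges strongly to $x^\dagger$. In particular, the averages of a single run with fixed $\lambda>0$ converge strongly to $x^\dagger$.
\end{corollary}
\begin{proof}
Take $z=x^\dagger$ in \eqref{eq:Lp}. Since $\bar u_n^i\in C_i$, this gives the distance estimate and
$$\|\widehat x_n\|^p\le(1+\kappa^p/\Lambda_n)\|x^\dagger\|^p.$$
The norm and the distance functions are weakly lower semicontinuous. So every weak cluster point of $\{\widehat x_n\}$ lies in $F$ and has norm at most $\|x^\dagger\|$, and therefore equals $x^\dagger$. Thus $\widehat x_n\rightharpoonup x^\dagger$ and $\|\widehat x_n\|\to\|x^\dagger\|$. The uniform convexity of $L_p$ gives strong convergence. For the last assertion, take $\Lambda_n=\lambda n$.
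\end{proof}

\end{document}
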